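# On the Convergence of Policy Improvement Using Simulation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given that the simulation algorithm of Burnetas and Katehakis stops almost surely with an $\epsilon$-optimal policy for an average reward Markovian Decision Process. The assumptions, the algorithm and its error bounds are unchanged. The bounds are verified by a deterministic argument at a single state, and their convergence is obtained without first proving that the reward estimates are consistent.

**1. Introduction.** Consider a finite Markovian Decision Process, to be solved under the average reward criterion by Policy Improvement, with each policy evaluated by simulation. Burnetas and Katehakis [2] base every decision of this method on lower and upper bounds for the test quantities. Their main result has two parts. If the bounds are valid and converge, the algorithm stops almost surely with an $\epsilon$-optimal policy (their Theorem 3.2). Certain explicit bounds, computed from simulated cycles, have both properties (their Theorem 4.6).

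In this paper we give a simpler proof of both parts. Section 2 fixes the notation. Section 3 proves the first part, with one argument for termination in place of the three cases of [2]. Section 4 proves the second part, with one deterministic lemma in place of four lemmas.

The main saving comes from reversing the order of the argument. The proof in [2] begins with the regenerative representation of the average and differential rewards, and deduces that their estimates are consistent. It then bounds the mean first passage times, and applies the representation again to the estimation errors. We bound the error first, by examining the state where its ratio to the *estimated* passage time is largest. Once the intervals are known to contain the true values, it is enough to show that their widths vanish, and this is read off the first step equations. The representation, the consistency lemma and the passage time bound are then all unnecessary.

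The closest earlier work is [2], which contains the only other proof of these results known to us. The tools used here are classical. Lemma 3.1 is the performance difference formula, which appears in [2] and is derived here in the manner of Cao and Guo [3]. Bounds on the average reward from a residual go back to Odoni [8], and the averaging step in Lemma 4.1 is taken from [2]. Weighted maximum norms are standard for nonnegative matrices [1], [12]. Related error bounds are given by Hansen [7] for shortest path problems, and by Ogita, Oishi and Ushiro [9] for monotone linear systems. For regenerative and first visit estimates see [5] and [11], and for other simulation based forms of policy iteration see [4] and [6].

**2. The Model-Background.** Let $S$ be the state space and $A(x)$ the set of actions at $x$. Action $a$ at $x$ earns $r(x,a)$, and the next state is drawn from the row vector $p_x(a)=(p_{xy}(a))_{y\in S}$. Let $\mathcal D$ be the set of deterministic stationary policies. A policy $f\in\mathcal D$ has reward vector $r(f)$ and transition matrix $P(f)$, with rows $p_x(f)$. Inequalities and absolute values of vectors are componentwise, and $\mathbf 1$ is the vector of ones.

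**Assumption 2.1** The sets $S$ and $A(x)$ are finite, and every $P(f)$, $f\in\mathcal D$, is irreducible.

Fix a reference state $0$. We use the following textbook facts [10, Chapter 8 and Appendix A]. Each $P(f)$ has finite mean first passage times and a stationary distribution $\pi_f$ with positive entries. The average reward of $f$, from any initial state, is $g_f=\pi_f r(f)$. Some $f^*\in\mathcal D$ is optimal among all policies. There is a unique vector $h_f$ of differential rewards with

$$g_f\mathbf 1+h_f=r(f)+P(f)h_f,\qquad h_f(0)=0. \tag{2.1}$$

The *test quantities* of $f$ are

$$\phi_f(x,a)=g_f+h_f(x)-r(x,a)-p_x(a)h_f. \tag{2.2}$$

By (2.1) they can also be written as

$$\phi_f(x,a)=r(x,f(x))-r(x,a)+(p_x(f)-p_x(a))h_f. \tag{2.3}$$

In particular $\phi_f(x,f(x))=0$.

**3. The Simulation Algorithm.** Suppose that each run of an estimation procedure for a policy $f$ provides, after $t$ transitions, bounds $L^f_t(x,a)$ and $U^f_t(x,a)$ such that for all $x$ and $a$:

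($\mathrm P_1$) $L^f_t(x,a)\le\phi_f(x,a)\le U^f_t(x,a)$ for every $t$;

($\mathrm P_2$) both bounds tend to $\phi_f(x,a)$ with probability one as $t\to\infty$.

With the convention $\min\emptyset=+\infty$, put

$$M_l(f,t)=\min_{x,\ a\ne f(x)}L^f_t(x,a),\qquad M_u(f,t)=\min_{x,\ a\ne f(x)}U^f_t(x,a).$$

Algorithm $A(\epsilon)$ of [2] starts from any policy in $\mathcal D$. Each iteration makes a fresh run for the current policy $f$, until the first $t$ at which one of these conditions holds:

(C-a) $M_u(f,t)<0$;

(C-b) $M_l(f,t)>0$;

(C-c) $M_l(f,t)>-\epsilon$.

Under C-a the next iteration uses the policy

$$f'(x)=\begin{cases}\arg\min_a U^f_t(x,a), & \text{if }\min_a U^f_t(x,a)<0,\\ f(x), & \text{otherwise.}\end{cases} \tag{3.1}$$

Under C-b or C-c the algorithm stops and returns $f$. Ties between actions or between conditions may be broken in any way.

**Lemma 3.1** *For all $f,f'\in\mathcal D$,*

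$$g_f-g_{f'}=\sum_{x\in S}\pi_{f'}(x)\,\phi_f(x,f'(x)). \tag{3.2}$$

**Proof.** By (2.2) the sum is $\pi_{f'}\big(g_f\mathbf 1+h_f-r(f')-P(f')h_f\big)$. The terms in $h_f$ cancel, since $\pi_{f'}P(f')=\pi_{f'}$. □

**Theorem 3.2** *Let $\epsilon>0$, and let the estimation procedure be any one satisfying $\mathrm P_1$ and $\mathrm P_2$. With probability one, $A(\epsilon)$ uses finitely many transitions and returns a policy $f$ with $g_{f^*}-g_f<\epsilon$. If it stops under C-b, then $f$ is the only optimal policy in $\mathcal D$.*

**Proof.** While an iteration continues, $M_l\le-\epsilon$ and $M_u\ge0$. By $\mathrm P_2$ these two minima almost surely have a common limit, so the iteration ends.

Suppose it ends by passing from $f$ to $f'$. By $\mathrm P_1$, the terms of (3.2) are negative at the states in the first case of (3.1), and C-a provides at least one such state. The other terms are zero, so $g_{f'}>g_f$. Thus no policy is repeated, and the algorithm stops within $|\mathcal D|$ iterations.

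At the stop $M_l>-\epsilon$, so all test quantities of $f$ exceed $-\epsilon$. Taking $f'=f^*$ in (3.2) gives $g_f-g_{f^*}>-\epsilon$. Under C-b we have $\phi_f(x,a)>0$ whenever $a\ne f(x)$, and (3.2) gives $g_f>g_{f'}$ for all $f'\ne f$. □

**4. The Estimation Procedure.** We now describe the bounds of [2] and prove that they satisfy $\mathrm P_1$ and $\mathrm P_2$. Fix $f$, and write $P,r,\pi,g,h,\phi$ for its quantities. Let $Q$ be $P$ with column $0$ replaced by zeros, so that $Pv=Qv$ whenever $v(0)=0$.

Simulate the chain from state $0$, and cut the path into cycles at its returns to $0$. In each completed cycle that visits $x$, record the number of transitions and the reward earned from the first visit to $x$ until the cycle ends. For $x=0$ this is the whole cycle. Let $\hat m(x)\ge1$ and $\hat w(x)$ be the respective averages of these records. The estimates are

$$\hat g=\hat w(0)/\hat m(0),\qquad \hat h=\hat w-\hat g\,\hat m, \tag{4.1}$$

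and $\hat\phi(x,a)$ is (2.3) with $\hat h$ in place of $h$. Note that $\hat h(0)=0$. Define

$$\eta=\hat g\mathbf 1+\hat h-r-P\hat h,\qquad s=\max_x\eta(x)-\min_x\eta(x),\qquad c=\min_x(\hat m-Q\hat m)(x). \tag{4.2}$$

The bounds are $L^f_t=\hat\phi-\rho$ and $U^f_t=\hat\phi+\rho$, where

$$\rho(x,a)=\frac sc\sum_{y\ne0}|p_{xy}(f(x))-p_{xy}(a)|\,\hat m(y). \tag{4.3}$$

These are exactly (4.38)–(4.40) of [2], in whose notation $c=1+\eta^{m,f}_{min}$ and $\hat m/c=U^{m,f}$. If some state has no record yet, or if $c\le0$, the formulas of [2] divide by zero. In that case we take $L^f_t=-\infty$ and $U^f_t=+\infty$.

**Lemma 4.1** *Let $\hat g$ be any number, $\hat h$ any vector with $\hat h(0)=0$, and $\hat m$ any vector with positive entries. If $c>0$ in (4.2), then*

$$|\hat h-h|\le\frac sc\,\hat m .$$

**Proof.** Put $\delta=\hat h-h$. By (2.1) and (4.2),

$$\delta-P\delta=\eta-(\hat g-g)\mathbf 1 .$$

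Multiplying by $\pi$ shows that $\hat g-g=\pi\eta$, an average of the entries of $\eta$. Each entry on the right is therefore at most $s$ in absolute value. Since $\delta(0)=0$, we get $|\delta|\le s\mathbf 1+Q|\delta|$.

Let $\lambda=\max_y|\delta(y)|/\hat m(y)$, and let $x$ attain the maximum. Then

$$\lambda\hat m(x)=|\delta(x)|\le s+\lambda\,(Q\hat m)(x)\le s+\lambda\,(\hat m(x)-c).$$

Hence $\lambda\le s/c$. □

**Theorem 4.2** *The bounds $\hat\phi\pm\rho$ satisfy $\mathrm P_1$ and $\mathrm P_2$. Consequently Theorem 3.2 holds for $A(\epsilon)$ with this estimation procedure.*

**Proof.** Infinite bounds satisfy $\mathrm P_1$ trivially. Otherwise, by (2.3), Lemma 4.1 and $\hat h(0)=h(0)$,

$$|\hat\phi(x,a)-\phi(x,a)|=|(p_x(f)-p_x(a))(\hat h-h)|\le\rho(x,a).$$

This proves $\mathrm P_1$, and reduces $\mathrm P_2$ to showing that $\rho\to0$.

For the chain started at $x$, let $\tau=\min\{t\ge1:X_t=0\}$, and let $m(x)$ and $w(x)$ be the means of $\tau$ and $\sum_{t=0}^{\tau-1}r(X_t)$. Both are finite, and conditioning on the first step gives

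$$m-Qm=\mathbf 1,\qquad w-Qw=r. \tag{4.4}$$

The cycles are independent and identically distributed, and by irreducibility each visits $x$ with positive probability. By the strong Markov property, the records for $x$ thus form an infinite sequence of independent copies of $(\tau,\sum_{t=0}^{\tau-1}r(X_t))$. The strong law of large numbers gives $\hat m\to m$ and $\hat w\to w$ almost surely.

On this event $c\to1$ by (4.4), so the bounds are eventually finite. Substituting (4.1) into (4.2), with $P\hat h=Q\hat h$, gives

$$\eta=(\hat w-Q\hat w-r)-\hat g\,(\hat m-Q\hat m-\mathbf 1).$$

Both brackets tend to zero by (4.4), and $\hat g$ stays bounded because $\hat m(0)\ge1$. Hence $s\to0$, and $\rho\to0$ by (4.3). □

**Remark 4.3** The starting points of [2] now follow as consequences. Since $\hat g-g=\pi\eta\to0$ and $|\hat h-h|\le s\hat m/c\to0$, the estimates are strongly consistent. Taking limits in (4.1) then gives the regenerative representation $g=w(0)/m(0)$, $h=w-gm$. Moreover, the simulation enters the proof only through $\hat m\ge\mathbf 1$ and $(\hat m,\hat w)\to(m,w)$. Any method of collecting samples with these two properties, serial or parallel, may therefore be used.
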